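\documentclass[12pt]{article}
\usepackage{mathpazo}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Speculative Policy Tracking: A Sharp Backlog Gap for Networks with Delayed State Observation and I.I.D.\ Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Modiano showed that an uplink scheduler whose observations are $D$ slots old can track any policy while adding at most $D\lambda$ packets on average to a queue with arrival rate $\lambda$. We determine how much of this gap is necessary when traffic and channels are i.i.d.\ and the load is a margin $\eps\in(0,1]$ below capacity. For inputs that are bounded below and have finite variance, and for finitely many channel states and actions, our Speculative Tracking (ST) algorithm tracks any policy with a gap of at most $\psi+O(\min\{\sqrt D,1/\eps\})$ at each queue. Here $\psi$ is the Chernoff bound, at probability level $\eps^2D$, on the shortfall of the queue's input over $D$ slots. For input variance $\sigma^2>0$, it is asymptotic to $\sigma\sqrt{2D\log(1/(\eps^2D))}$ when the logarithm is positive and $o(D)$. ST needs no statistics in advance and covers uplink, downlink and multi-hop systems. Conversely, for every bounded nonconstant input distribution, we construct a two-queue network and a policy for which every delayed scheduler has a gap of at least $\psi-O(\sqrt D)$ at some queue. The implied constants depend on the network but not on $D$ or $\eps$.
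\end{abstract}

\section{Introduction}

A wireless service provider often schedules traffic over infrastructure that it does not own. It can measure its channels directly, but it learns about arrivals and backlogs from reports that are several slots old. Most scheduling policies, including those tuned for latency or fairness, assume fresh state. It is therefore useful to have one mechanism that reproduces the performance of any given policy from late reports.

Liu and Modiano \cite{LM} gave such a mechanism, called Universal Tracking (UT). It runs the target policy $\pi$ on an emulated system fed with arrivals that are $D$ slots old, and copies the emulated actions. For the uplink, their main theorem \cite[Theorem 5]{LM} bounds the average total backlog by
\begin{equation}\label{eq:LM}
\E[\bar Q]\le \E[\bar Q^\pi]+D\sum_j\lambda_j ,
\end{equation}
where $\lambda_j$ is the arrival rate of queue $j$. We know of no better guarantee that holds for arbitrary policies.

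To see where one might gain, consider a transmitter that receives a packet with probability $1/2$ in each slot. UT serves a packet only after its arrival has been reported, so about $D/2$ unreported packets are always waiting. The scheduler can be nearly certain that most of them are there, and could serve them in advance. Occasionally it would guess wrong and waste a transmission. Near capacity, each wasted transmission delays other queues for a long time, and it has to be made up without disturbing a policy about which nothing is assumed. The question is how far in advance one can serve.

Delayed information has mostly been studied for particular policies or objectives. MaxWeight \cite{TE} and related algorithms tolerate outdated backlogs, with an error term proportional to the delay \cite{Neely}. Delayed channel state, which we do not consider, shrinks the capacity region \cite{YS}. Emulation was used to stabilize partially controllable networks in \cite{LiM}. For load balancing, stale information causes herding \cite{Mitz}, and specific remedies have been analyzed in heavy traffic \cite{AL,HYY}. The policy of \cite{HYY} mixes a static rule with a small fraction of state-dependent decisions.

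Our algorithm also draws on ideas from systems without observation delay. Safety stocks are a standard protection against idling when a fluid trajectory is tracked \cite{Maglaras,Meyn}. Virtual queues with slightly inflated arrivals appear in \cite{BSS}. Following fractional schedules by discrete ones, with bounded cumulative error, is the method of \cite{SWZ,VL}. Our rounding rules use regular splitting sequences \cite{Hajek} and online vector balancing \cite{KRR}.

These works leave open the cost of delay when the target policy is arbitrary. In this paper we propose Speculative Tracking (ST) and prove a bound for it on every sample path. Suppose further that traffic and channels are i.i.d., that the inputs are bounded below with finite variance, and that the capacity margin is $\eps>0$. Then ST replaces the term $D\lambda_j$ in \eqref{eq:LM} by
\[
\inf_{\theta>0}\frac{L+D\log\E e^{\theta(\lambda_j-X_j)}}{\theta}+O\big(\min\{\sqrt D,1/\eps\}\big),
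\qquad L=\Big[\log\frac1{\eps^2D}\Big]^+,
\]
where $X_j$ is the input to queue $j$ in one slot. For the transmitter above, the infimum is at most $\sqrt{DL/2}$, in place of $D/2$.

We also show that, for every bounded nonconstant input distribution, this expression is the worst-case optimal per-queue gap up to an additive $O(\sqrt D)$. Finally, ST covers the downlink, where we show by example that the receiver bound stated in \cite{LM} needs a correction.

Section \ref{sec:up} gives the model, the algorithm and the two bounds, with the uplink as the leading case. Sections \ref{sec:down} and \ref{sec:bi} treat downlink and bi-directional systems. Complete proofs are in the appendices.

\section{Uplink}\label{sec:up}

In the uplink, packets arrive at transmitters and the receivers decide which ones to collect. We use notation general enough to serve for the later sections as well.

\subsection{System Model}

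There are $n$ queues, one for each node and traffic class, all initially empty. In slot $t$ the channel is in a state $C(t)$ from a finite set. The scheduler picks $U(t)$ from a finite set $\U(C(t))\subset\mathbb Z^n$ containing $0$. The entry $U_j(t)$ is the scheduled outflow of queue $j$ minus its scheduled inflow. With an exogenous input $X(t)\in\mathbb Z^n$, the backlogs evolve as
\begin{equation}\label{eq:dyn}
Q(t+1)=[Q(t)+X(t)-U(t)]^+ .
\end{equation}
In the uplink, $X(t)\ge0$ is the arrival vector, and \eqref{eq:dyn} is the recursion of \cite{LM}. All of our theorems also allow negative inputs, which represent uncontrolled service. The channel process is stationary and independent of the inputs.

A \emph{policy} chooses $U(t)$ from the inputs and channels up to slot $t$, and may randomize. A \emph{$D$-delayed scheduler}, for an integer $D\ge1$, sees the channels up to slot $t$ but the inputs only up to slot $t-D$. This is the information used by UT. In particular, the scheduler gets no immediate notice of an empty transmission.

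We write $Q^\pi$ for the backlog under a policy $\pi$ without delay, and $\overline f=\limsup_T T^{-1}\sum_{t<T}f(t)$. The norm $\|\cdot\|$ is Euclidean. If nodes forward only packets that they hold, the true backlogs are at most those in \eqref{eq:dyn}. Our upper bounds then remain valid for any $\pi$ that never schedules absent packets, a restriction also made in \cite{LM}.

Theorems \ref{thm:main} and \ref{thm:large} use the following assumption.

\medskip\noindent
\textbf{Assumption A.} The sequences $X(t)$ and $C(t)$ are i.i.d. Each $X_j$ is bounded below and has finite variance. With $\lambda=\E X$, the margin
\begin{equation}\label{eq:margin}
\eps=\min\Big\{1,\ \min_{y\ge0,\ \|y\|_1=1}\Big(\E\max_{u\in\U(C)}\langle y,u\rangle-\langle y,\lambda\rangle\Big)\Big\}
\end{equation}
is positive.
\medskip

The last condition says that all input rates can be raised by $\eps$ without exceeding capacity. The coordinates of $X(t)$ may be dependent. Let $\sigma_j^2$ be the variance of $X_j$, let $x_j^{\min}$ be its least value, and put $v_j^2=\E(X_j-x_j^{\min})^2$. For $x\ge0$ define
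\[
\Lambda_j(\theta)=\log\E e^{\theta(\lambda_j-X_j)},\qquad
\psi_j(x)=\inf_{\theta>0}\frac{x+D\Lambda_j(\theta)}{\theta}.
\]
The function $\psi_j$ is nondecreasing and concave. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we have $0\le\Lambda_j(\theta)\le v_j^2\theta^2/2$. Also $\Lambda_j(\theta)\le\theta(\lambda_j-x_j^{\min})$. Hence
\begin{equation}\label{eq:psi}
0\le\psi_j(x)\le\min\big\{v_j\sqrt{2Dx},\ D(\lambda_j-x_j^{\min})\big\}.
\end{equation}
If $\sigma_j>0$, then $\Lambda_j(\theta)\sim\sigma_j^2\theta^2/2$ as $\theta\downarrow0$, and $\Lambda_j(\theta)/\theta$ is positive and nondecreasing. It follows that
\begin{equation}\label{eq:gauss}
\psi_j(x)\sim\sigma_j\sqrt{2Dx}\qquad\text{as }x/D\downarrow0 .
\end{equation}
Table \ref{tab:not} collects the main notation.

\begin{table}[ht]
\centering
\caption{Notation}\label{tab:not}
\begin{tabular}{rl}
\toprule
$Q,\ Q^e,\ V$ & Real, emulated and auxiliary backlogs\\
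$Y(t)$ & Unreported input, $\sum_{\tau=t-D}^{t-1}X(\tau)$\\
$r,\ \delta,\ \eta$ & Artificial input rate, mixing weight, and $\eta=\delta r$\\
$\mathcal W$ & Differences $u'-u$ of actions available in a common channel state\\
$K_j$ & Rounding constant, $\sum_{w\in\mathcal W}|w_j|$\\
$L$ & $[\log(1/(\eps^2D))]^+$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Approach}

Serving unreported packets requires offering slightly more service than the reported traffic needs. We cannot obtain this service by adding artificial packets to the emulation of $\pi$, because an arbitrary policy may react badly to any change in its input.

ST therefore keeps two virtual systems. The \emph{emulated system} is that of UT, and runs $\pi$ on the delayed inputs. The \emph{auxiliary system} runs MaxWeight on the delayed inputs plus an artificial input of $r$ per slot at every queue. The real system follows a mixture of the two actions, with weight $\delta$ on the auxiliary one. It thereby receives extra service at rate $\eta=\delta r$ while inheriting only a fraction $\delta$ of the auxiliary backlog.

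The mixture must be rounded to a feasible action. Independent coin flips would create an error that grows like a random walk. ST instead keeps one counter for each difference between the two actions, which keeps the error bounded. Algorithm \ref{alg} gives the details.

\begin{algorithm}[ht]
\caption{Speculative Tracking with parameters $r\ge0$ and $\delta\in[0,1]$}\label{alg}
\begin{algorithmic}[1]
\STATE Use $U(t)=0$ for $t<D$. Set $Q^e(D)=V(D)=0$ and all counters $N_w=0$.
\FOR{$t=D,D+1,\dots$}
\STATE Observe $X(t-D)$ and $C(t)$. Give them to the emulated copy of $\pi$, and let $U^e(t)$ be its action.
\STATE Let $U^m(t)$ maximize $\langle V(t),u\rangle$ over $\U(C(t))$, with a fixed rule for ties.
\STATE $Q^e(t+1)\leftarrow[Q^e(t)+X(t-D)-U^e(t)]^+$
\STATE $V(t+1)\leftarrow[V(t)+X(t-D)+r\one-U^m(t)]^+$
\STATE Put $w(t)=U^m(t)-U^e(t)$ and increase $N_{w(t)}$ by one.
\STATE $z(t)\leftarrow\lfloor\delta N_{w(t)}\rfloor-\lfloor\delta(N_{w(t)}-1)\rfloor\in\{0,1\}$
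\STATE Apply $U(t)=U^e(t)+z(t)w(t)$ to the real system.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The parameters can be set from data. Let $\hat\eps(t)$ be the value of \eqref{eq:margin} for the empirical distribution of the observations so far. \emph{Self-tuned ST} starts with $r=\delta=0$. Whenever $\hat\eps>0$ and $r\notin[\hat\eps/16,\hat\eps/2]$, it \emph{resets}: it empties $V$, takes $r$ to be the power of $1/2$ in $(\hat\eps/8,\hat\eps/4]$, and takes $\delta$ to be the largest power of $1/2$ not exceeding $\min\{1,r\sqrt D\}$. The emulation of $\pi$ is never reset.

\subsection{Performance Analysis}

As observed in \cite{LM}, stationarity of the channel implies that
\begin{equation}\label{eq:law}
(Q^e(t+D))_{t\ge0}\ \text{ has the same distribution as }\ (Q^\pi(t))_{t\ge0}.
\end{equation}
Indeed, the two systems apply the same policy to $(X(t),C(t+D))_{t\ge 0}$ and $(X(t),C(t))_{t\ge 0}$, which have the same distribution. It remains to compare $Q$ with $Q^e$. We first do so without statistical assumptions.

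\begin{theorem}\label{thm:path}
Take any input sequence, channel sequence and policy $\pi$. Suppose ST uses fixed $r,\delta$, with no further resets, from a slot $t_0\ge D$ on. Define
\[
S_j(t_0)=Y_j(t_0)-Q_j(t_0),\qquad S_j(t+1)=\min\{S_j(t)+\eta,\ Y_j(t+1)\}.
\]
Then for every queue $j$ and every $t\ge t_0$,
\begin{equation}\label{eq:path}
Q_j(t)\le(1-\delta)Q^e_j(t)+Y_j(t)-S_j(t)+\delta V_j(t)+K_j .
\end{equation}
The term $K_j$ can be omitted if $\delta=0$. The long-run fraction of slots with $U(t)\ne U^e(t)$ is at most $\delta$.
\end{theorem}

\emph{Proof outline:} The increment of the real queue is the sum of an emulated increment, an auxiliary increment, a change in unreported input and a rounding error. Subadditivity of $[\,\cdot\,]^+$ bounds the real queue by four corresponding queues. See Appendix \ref{app:path}.
\medskip

For the uplink with $t_0=D$ and $\delta=0$, we have $S_j=0$ and recover the bound $Q_j\le Q_j^e+Y_j$ behind \eqref{eq:LM}. For $\eta>0$, the term $S_j$ measures the service given in advance. It grows at rate $\eta$ and falls only when the unreported input is unusually small. Balancing this gain against $\delta V_j$ gives our main result.

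\begin{theorem}\label{thm:main}
Under Assumption A, for every policy $\pi$, every $D\ge1$ and every queue $j$, self-tuned ST satisfies almost surely
\begin{equation}\label{eq:main}
\overline{[Q_j-Q^e_j]^+}\le\psi_j(L)+c\min\{\sqrt D,1/\eps\}.
\end{equation}
The constant $c$ depends only on the action sets and the input distribution. Consequently,
\begin{align*}
\E[\overline{Q_j}]&\le\E[\overline{Q_j^\pi}]+\psi_j(L)+c\min\{\sqrt D,1/\eps\},\\
\E\big[\overline{\|Q\|_1}\big]&\le\E\big[\overline{\|Q^\pi\|_1}\big]+\sum_j\psi_j(L)+nc\min\{\sqrt D,1/\eps\}.
\end{align*}
Almost surely, ST departs from the emulated action in at most a fraction $\eps\sqrt D/2$ of the slots in the long run.
\end{theorem}

\emph{Proof outline:} The average auxiliary backlog is $O(1/\eps)$, so a weight $\delta$ of order $\eps\sqrt D$ costs $O(\sqrt D)$ and gives $\eta$ of order $\eps^2\sqrt D$. At this rate $S_j$ regains $\sqrt D$ packets in about $1/\eps^2$ slots, which is $e^L$ windows of length $D$. A maximal inequality bounds the resulting shortfall by $\psi_j(L)+O(\sqrt D)$. See Appendix \ref{app:main}.
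\medskip

In the uplink, $\psi_j(L)\le D\lambda_j$ by \eqref{eq:psi}, and the whole gap is $o(D)$ whenever $D\to\infty$ with $\log(1/\eps)=o(D)$. For small $D$ or exponentially small $\eps$, the error term can make \eqref{eq:LM} the better bound, and one can take $\delta=0$. When $\eps^2D\ge1$, a queue-blind randomized rule with known statistics already has backlog $O(1/\eps)$. The main content of Theorem \ref{thm:main} is thus in the range $\eps^2D<1$.

\subsection{Comparison with Arbitrary Delayed Schedulers}

We now show that no scheduler improves on $\psi_j(L)$ in general, even if it knows all statistics and makes no attempt to copy the actions of $\pi$.

\begin{theorem}\label{thm:lower}
Fix a bounded nonconstant distribution on $\mathbb Z$ and an integer $M\ge1$. There are a two-queue network, in which $X_1$ has this distribution and $X_2$ is constant, a policy $\pi$, and constants $c,c'>0$ with the following property. For every $\eps\in(0,1]$ there is a channel distribution satisfying Assumption A with margin $\eps$, under which $\pi$ has finite expected average backlog and, for every $D\ge1$, every $D$-delayed scheduler satisfies
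\begin{align}
\max_{j=1,2}\big(\E[\overline{Q_j}]-\E[\overline{Q_j^\pi}]\big)&\ge\psi_1(L)-c\sqrt D,\label{eq:low1}\\
\E\big[\overline{\|Q\|_1}\big]-\E\big[\overline{\|Q^\pi\|_1}\big]&\ge(1-1/M)\psi_1(L)-c\sqrt D.\label{eq:low2}
\end{align}
The left side of \eqref{eq:low1} is also at least $c'\min\{\sqrt D,1/\eps\}$ whenever this minimum is at least $1/c'$. If $X_1\ge0$, the network is an uplink with two transmitters.
\end{theorem}

\emph{Proof outline:} The queues share one resource, and $\pi$ keeps queue 1 nearly empty. A delayed scheduler must fix the service of queue 1 in a window of $D$ slots without seeing that window's input. Too little service leaves packets in queue 1. Too much wastes capacity, and the waste accumulates until the minimum possible workload returns to zero, which takes about $1/\eps^2$ slots. See Appendix \ref{app:lower}.
\medskip

Since $\psi_2=0$, Theorems \ref{thm:main} and \ref{thm:lower} determine the optimal per-queue gap in this network to within $O(\sqrt D)$, uniformly in $\eps$. Table \ref{tab:reg} lists three regimes. In the last one, $\Lambda_1(\theta)\ge\theta(\lambda_1-x_1^{\min})+\log p$ shows that the second bound in \eqref{eq:psi} is attained. Thus the gap $D\lambda_1$ of UT is asymptotically optimal when $x_1^{\min}=0$ and $\eps^2D\le p^D$. Since $M$ is arbitrary, \eqref{eq:low2} also shows that the coefficient of $\sum_j\psi_j(L)$ in Theorem \ref{thm:main} cannot be reduced.

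\begin{table}[ht]
\centering
\caption{Optimal per-queue gap in Theorem \ref{thm:lower}, with $p=\P(X_1=x_1^{\min})$}\label{tab:reg}
\begin{tabular}{ll}
\toprule
Regime & Gap\\
\midrule
$\eps^2D\ge1$ and $\eps\to0$ & $\Theta(1/\eps)$\\
$L\to\infty$ and $L=o(D)$ & $(1+o(1))\,\sigma_1\sqrt{2D\log(1/(\eps^2D))}$\\
$\eps^2D\le p^D$ & $D(\lambda_1-x_1^{\min})+O(\sqrt D)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Downlink}\label{sec:down}

In the downlink, a receiver $j$ is offered an uncontrolled service $B_j(t)$, which is reported $D$ slots late. This is \eqref{eq:dyn} with $X_j=-B_j$, and Algorithm \ref{alg} applies unchanged.

Theorem 8 of \cite{LM} states that UT does not increase the average receiver backlog. The following example shows that it can. A dispatcher receives one packet per slot and has a permanent link to one receiver, whose service $B(t)$ is i.i.d.\ Bernoulli with mean $1/2$. The policy $\pi$ forwards a packet exactly when the receiver is empty. Without delay, the receiver holds $1-B(t-1)$ packets at time $t\ge1$, for an average of $1/2$. Put $B(-1)=1$ and $B(\tau)=0$ for $\tau<-1$. If UT idles in the first $D$ slots, it forwards $B(t-D-1)$ packets in slot $t$. The real receiver backlog is then
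\[
\max_{0\le s\le t}H(s)-H(t),\qquad H(t)=\sum_{\tau=t-D-1}^{t-1}B(\tau).
\]
The maximum eventually equals $D+1$, so the average is $(D+1)/2$. The argument in \cite{LM} shifts the real service sequence against the emulated one, which is not possible because the emulation is driven by the real sequence.

Suppose $B_j$ is i.i.d.\ with mean $\mu_j$ and largest value $B_j^{\max}$. Theorem \ref{thm:path} with $\delta=0$ has $S_j\ge-DB_j^{\max}$, so the receiver gap of UT is at most $D(B_j^{\max}-\mu_j)$. The example attains this value. Under Assumption A, Theorem \ref{thm:main} bounds the receiver gap of ST by
\[
\inf_{\theta>0}\frac{L+D\log\E e^{\theta(B_j-\mu_j)}}{\theta}+O\big(\min\{\sqrt D,1/\eps\}\big).
\]

\section{Bi-Directional System}\label{sec:bi}

Listing the queues of both directions in one vector again gives \eqref{eq:dyn}. The action sets may couple the two directions through interference, and may move packets over several hops. Theorems \ref{thm:path} and \ref{thm:main} therefore cover these systems.

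For action sets such as matchings, $K_j$ can be exponential in $n$. Randomized rounding avoids this dependence. Let $u_{\max}\ge1$ bound the norms of all actions, and put
\[
\beta=\E\big(\|X\|+\sqrt n+u_{\max}\big)^2,\qquad b=2u_{\max}.
\]
If each queue has bounded rates and a bounded second input moment, then $\beta=O(n)$ and $b=O(\sqrt n)$.

\begin{theorem}\label{thm:large}
Under Assumption A, the rule for $z(t)$ in self-tuned ST can be replaced by a randomized rule such that, for every $\pi$, $D$ and $j$, almost surely
\[
\overline{[Q_j-Q^e_j]^+}\le\psi_j(L)+(c_j+\beta)\min\{\sqrt D,1/\eps\}+c_0\,b\sqrt{\log(b/\eps)} .
\]
Here $c_j$ depends only on $v_j$, and $c_0$ is an absolute constant.
\end{theorem}

\emph{Proof outline:} The two virtual systems do not depend on the rounding decisions. Rounding is therefore an online vector balancing problem against an oblivious adversary, and we apply \cite{KRR}. Half of the extra service $\eta$ drains the rounding error. See Appendix \ref{app:large}.

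\section{Conclusion}

Under Assumption A, any policy can be tracked from observations that are $D$ slots old with a per-queue gap of at most $\psi_j(L)+O(\sqrt D)$. For bounded inputs, this is optimal in the worst case up to the error term. A gap linear in $D$ is needed only when the capacity margin is exponentially small in $D$.

The sharp bounds concern long-run averages, and we have not studied convergence time or run numerical experiments. It remains open to find the sharp gap for correlated traffic, and for schedulers that learn immediately whether a transmission was empty.

\appendix

\section{Proof of Theorem \ref{thm:path}}\label{app:path}

Put $G=Y-S$. Since $Y(t+1)-Y(t)=X(t)-X(t-D)$, we have $G(t_0)=Q(t_0)$ and
\begin{equation}\label{eq:G}
G(t+1)=[G(t)+X(t)-X(t-D)-\eta\one]^+ .
\end{equation}
Define $E(t_0)=0$ and $E(t+1)=[E(t)+(\delta-z(t))w(t)]^+$, so that
\[
E_j(t)=\max_{t_0\le s\le t}\sum_{\tau=s}^{t-1}(\delta-z(\tau))w_j(\tau).
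\]
Suppose the counter of a vector $w$ rises from $N$ to $N'$ during an interval. Over the slots of that interval with $w(\tau)=w$, the sum of $\delta-z(\tau)$ is
\[
(\delta N'-\lfloor\delta N'\rfloor)-(\delta N-\lfloor\delta N\rfloor)\in(-1,1).
\]
Hence $E_j(t)\le K_j$, and $z$ has long-run average $\delta$. If $\delta=0$, then $E=0$.

From $U=U^e+zw$ and $\eta=\delta r$ we obtain
\begin{align}
X(t)-U(t)={}&(1-\delta)\big(X(t-D)-U^e(t)\big)+\delta\big(X(t-D)+r\one-U^m(t)\big)\nonumber\\
&+\big(X(t)-X(t-D)-\eta\one\big)+(\delta-z(t))w(t).\label{eq:split}
\end{align}
The inequality $Q\le(1-\delta)Q^e+\delta V+G+E$ holds at $t_0$. The map $[\,\cdot\,]^+$ is monotone, subadditive and positively homogeneous, so \eqref{eq:split} carries the inequality from $t$ to $t+1$. This proves \eqref{eq:path}. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We use Kingman's bound \cite{Kingman}: a random walk from $0$ whose i.i.d.\ steps have mean $-d<0$ and variance $\sigma^2$ has expected supremum at most $\sigma^2/(2d)$. Assumption A is in force throughout.

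\begin{lemma}\label{lem:G}
Fix $t_0$ and $\eta\ge2^{-10}\eps\min\{1,\eps\sqrt D\}$. Almost surely, for every initial value, the recursion \eqref{eq:G} satisfies
\[
\overline{G_j}\le\psi_j(L)+c_j\min\{\sqrt D,1/\eps\},
\]
where $c_j$ depends only on $v_j$.
\end{lemma}

\begin{proof}
Drop the index $j$ and extend $X$ to an i.i.d.\ sequence on $\mathbb Z$. The process
\[
G^*(t)=\sup_{s\le t}\{Y(t)-Y(s)-\eta(t-s)\}\ge0
\]
is stationary and ergodic. Unrolling \eqref{eq:G} gives
\[
G(t)\le\max\{G^*(t),\ G(t_0)+Y(t)-Y(t_0)-\eta(t-t_0)\}.
\]
Since $Y(t)=o(t)$ almost surely, $G(t)\le G^*(t)$ for all large $t$. The ergodic theorem gives $\overline G\le\E G^*(0)$. If $v=0$ this is zero, so assume $v>0$.

Suppose first that $\eps^2D>1$. Split each increment in \eqref{eq:G} into $X(t)-\lambda-\eta/2$ and $\lambda-X(t-D)-\eta/2$. Kingman's bound applied to each part gives $\E G^*(0)\le2\sigma^2/\eta\le2^{11}v^2/\eps$, as required.

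Now let $\eps^2D\le1$. Put $\xi_i=\lambda-X(-i)$ and $T_k=\xi_{k+1}+\dots+\xi_{k+D}$. Then $\E G^*(0)=\E Z$, where $Z=\sup_{k\ge0}(T_k-\eta k)$. Let $\ell=L+1$ and $h=\lceil D/\ell\rceil\le D$.

For $ih\le k<(i+1)h$, the sums $T_k$ share the $D-h+1$ terms with indices in $[(i+1)h,\,ih+D]$. Each also contains a suffix of the preceding $h-1$ terms and a prefix of the following $h-1$ terms. These three groups are independent. For $\theta>0$, Doob's $L^2$ inequality for the submartingale $\exp(\theta(\xi_1+\dots+\xi_k)/2)$ gives
\[
\E\max_{0\le k<h}e^{\theta(\xi_1+\dots+\xi_k)}\le4e^{(h-1)\Lambda(\theta)}.
\]
The same bound holds for suffixes. Multiplying the three factors and summing over $i$,
\begin{equation}\label{eq:mgf}
\E e^{\theta Z}\le16e^{(D+h-1)\Lambda(\theta)}\sum_{i\ge0}e^{-\theta\eta ih}
\le16e^{(1+1/\ell)D\Lambda(\theta)}\Big(1+\frac1{\theta\eta h}\Big).
\end{equation}
Using \eqref{eq:psi}, choose $\theta$ with
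\[
\frac{\ell+D\Lambda(\theta)}\theta\le\psi(\ell)+v\sqrt D\le3v\sqrt{D\ell}.
\]
Then $1/\theta\le3v\sqrt{D/\ell}$. Together with $\eta\ge2^{-10}\eps^2\sqrt D$ and $h\ge D/\ell$, this gives $1/(\theta\eta h)\le2^{12}v\sqrt\ell\,e^L$. Jensen's inequality and \eqref{eq:mgf} yield
\[
\E Z\le\Big(1+\frac1\ell\Big)\frac{\ell+D\Lambda(\theta)}\theta
+3v\sqrt{\frac D\ell}\,\log\big(16(1+2^{12}v\sqrt\ell)\big)
\le\psi(\ell)+c\sqrt D .
\]
Here $c$ depends only on $v$, because $(\log\ell)/\sqrt\ell$ is bounded for $\ell\ge1$. Finally, concavity and $\psi(0)=0$ give $\psi(\ell)\le\psi(L)+\psi(1)\le\psi(L)+v\sqrt{2D}$.
\end{proof}

The next lemma is the usual MaxWeight drift bound, in an almost sure form.

\begin{lemma}\label{lem:V}
Fix $t_0$ and $0\le r\le\eps/2$, and let $V(t_0)=0$. Then $\overline{\|V\|_1}\le\beta/\eps$ almost surely, with $\beta$ as in Section \ref{sec:bi}.
\end{lemma}

\begin{proof}
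Let $\Delta(t)=X(t-D)+r\one-U^m(t)$. Its squared norm is at most $\beta(t)=(\|X(t-D)\|+\sqrt n+u_{\max})^2$, and these bounds are i.i.d.\ with mean $\beta$. The pair $(X(t-D),C(t))$ is independent of the earlier pairs, which determine $V(t)$. By \eqref{eq:margin}, the conditional mean of $\langle V(t),\Delta(t)\rangle$ is at most $-(\eps-r)\|V(t)\|_1$. Summing the inequality $\|V(t+1)\|^2\le\|V(t)+\Delta(t)\|^2$ gives
\begin{equation}\label{eq:drift}
\|V(T)\|^2+\eps\sum_{t=t_0}^{T-1}\|V(t)\|_1\le\sum_{t=t_0}^{T-1}\beta(t)+2\mathcal M(T),
\end{equation}
where $\mathcal M$ is a square-integrable martingale with predictable variation $\langle\mathcal M\rangle_T\le\beta\sum_{t=t_0}^{T-1}\|V(t)\|^2$.

Let $\Phi(T)$ be the running maximum of the left side of \eqref{eq:drift}. Then $\langle\mathcal M\rangle_T\le\beta\Phi(T)^{3/2}/\eps$. The martingale with increments
\[
\frac{\mathcal M(t)-\mathcal M(t-1)}{(1+\langle\mathcal M\rangle_t)^{3/5}}
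\]
is bounded in $L^2$, and so has bounded paths almost surely. Summation by parts gives $|\mathcal M(T)|=O((1+\langle\mathcal M\rangle_T)^{3/5})=O(1+\Phi(T)^{9/10})$ almost surely. By \eqref{eq:drift} and the strong law, $\Phi(T)\le O(T)+O(\Phi(T)^{9/10})$. Thus $\Phi(T)=O(T)$ and $\mathcal M(T)=o(T)$. Dividing \eqref{eq:drift} by $T$ finishes the proof.
\end{proof}

We now prove the theorem. There are finitely many channel states, so the strong law gives uniform convergence in $y$ of the expression minimized in \eqref{eq:margin}. Hence $\hat\eps(t)\to\eps$ almost surely. From some time on, all values of $\hat\eps$ are positive and within a factor $2$ of one another, and at most one more reset can occur. There is therefore a last reset $t_0$, and the final parameters satisfy
\begin{equation}\label{eq:par}
\frac\eps{16}\le r\le\frac\eps2,\qquad
\delta\le\min\{1,\eps\sqrt D/2\},\qquad
\eta\ge2^{-9}\eps\min\{1,\eps\sqrt D\}.
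\end{equation}
There are countably many possible pairs $(t_0,r)$. Almost surely, both lemmas hold for all of them at once, and hence for the pair that occurs. Theorem \ref{thm:path} gives
\[
\overline{[Q_j-Q_j^e]^+}\le\overline{G_j}+\delta\beta/\eps+K_j\le\psi_j(L)+(c_j+\beta+K_j)\min\{\sqrt D,1/\eps\}.
\]
This is \eqref{eq:main}. The bounds in expectation follow from \eqref{eq:law}, and the bound on changed actions follows from \eqref{eq:par} and Theorem \ref{thm:path}. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We drop the index $1$ from $\lambda,\sigma,v,\Lambda,\psi$ and $Y$. Choose an integer $a$ with $|X_1|\le a-1$. Constants depend only on the distribution of $X_1$ and on $M$, and $c$ may change from line to line. We first need a lower tail estimate that is uniform in $D$.

\begin{lemma}\label{lem:tail}
There are constants $c,L_0$ such that, for all $D\ge1$ and $L\ge L_0$,
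\[
\P\big(D\lambda-Y\ge\psi(L)-c\sqrt D\big)\ge L^5e^{-L}.
\]
\end{lemma}

\begin{proof}
Let $p=\P(X_1=x_1^{\min})$. The function $J(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)$ increases continuously from $0$ to $\log(1/p)$. The ratio $\theta^2\Lambda''(\theta)/J(\theta)$ tends to $2$ at zero. It tends to $0$ at infinity, because the support is finite. It is therefore bounded. Put $T=D\lambda-Y$. We claim that for some constant $c_1$ and all $x>0$,
\begin{equation}\label{eq:tilt}
\P\big(T\ge\psi(x)-2a\sqrt D\big)\ge\tfrac34e^{-x-c_1\sqrt x}.
\end{equation}
If $x\ge D\log(1/p)$, this follows from \eqref{eq:psi}, since $T=D(\lambda-x_1^{\min})$ with probability $p^D$.

Otherwise choose $\theta$ with $DJ(\theta)=x$, so that $\psi(x)\le D\Lambda'(\theta)$. Under the tilted measure with density $e^{\theta T-D\Lambda(\theta)}$, the variable $T$ has mean $D\Lambda'(\theta)$ and variance $D\Lambda''(\theta)\le a^2D$. With tilted probability at least $3/4$, it lies within two standard deviations of this mean. On that event the density is at most $\exp(x+2\theta\sqrt{D\Lambda''(\theta)})\le e^{x+c_1\sqrt x}$. This proves \eqref{eq:tilt}.

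Take $x=L-(c_1+1)\sqrt L$. For large $L$, the right side of \eqref{eq:tilt} is at least $\frac34e^{-L+\sqrt L}\ge L^5e^{-L}$. Concavity and \eqref{eq:psi} give $\psi(x)\ge(x/L)\psi(L)\ge\psi(L)-(c_1+1)v\sqrt{2D}$.
\end{proof}

\paragraph{The network.}
Let $X_2=2a$. The channel states are the integers from $a$ to $3a+2$, and
\[
\U(C)=\{(Mk,l):\ k,l\in\mathbb Z,\ |k|\le a,\ 0\le l\le C-k\}.
\]
If $X_1\ge0$, we keep only $k\ge0$. Then $C$ counts resource blocks, each of which carries $M$ packets of queue 1 or one packet of queue 2.

Put $\gamma=(1+1/M)\eps$. Let $C(t)$ be i.i.d.\ on two consecutive integers with mean $2a+\lambda/M+\gamma$. Choosing $k$ at random with mean $(\lambda+\eps)/M$, and $l=C-k$, gives mean service $(\lambda+\eps,2a+\eps)$. The vector $y$ proportional to $(1/M,1)$ in \eqref{eq:margin} then shows that the margin is exactly $\eps$.

Define the workload $W=Q_1/M+Q_2$, the increments $\zeta(t)=X_1(t)/M+2a-C(t)$, and
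\[
W^*(0)=0,\qquad W^*(t+1)=[W^*(t)+\zeta(t)]^+ .
\]
The increments are i.i.d.\ and bounded uniformly in $\eps$, with mean $-\gamma$ and variance at least $\sigma^2/M^2$. The time average of the reflected random walk $W^*$ converges almost surely to its finite stationary mean $w^*$.

The policy $\pi$ takes $k=\lfloor(Q_1+X_1)/M\rfloor$ and $l=\min\{C-k,Q_2+2a\}$. By induction it is feasible and keeps $Q_1^\pi\le M-1$. In each slot, either its workload changes by exactly $\zeta(t)$, or queue 2 empties and the workload is below $1$. Hence $W^\pi\le W^*+1$, and
\begin{equation}\label{eq:ideal}
\overline{Q_1^\pi}\le M-1,\qquad\overline{Q_2^\pi}\le w^*+1,\qquad\overline{\|Q^\pi\|_1}\le w^*+M .
\end{equation}

Now fix a $D$-delayed scheduler. Let $I(t)=[U_1(t)-Q_1(t)-X_1(t)]^+$ be the service wasted at queue 1. We have $W(t+1)\ge W(t)+\zeta(t)+I(t)/M$. Thus $R=W-W^*$ is nonnegative, and
\begin{equation}\label{eq:R}
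R(t+1)\ge R(t)+I(t)/M\qquad\text{whenever }W^*(t+1)>0 .
\end{equation}
In particular, the left sides of \eqref{eq:low1} and \eqref{eq:low2} are at least $-M$. Both inequalities are therefore immediate if $\psi(L)$ is at most a fixed multiple of $\sqrt D$. We may assume that $L$ exceeds a large constant and that the level $s=\psi(L)-c\sqrt D$ of Lemma \ref{lem:tail} is positive. Note that $s\le2aD$ and $\eps\le e^{-L/2}\le1/L$.

\paragraph{The workload is usually large.}
Put $h=1/(\eps L)$ and $\theta=3\gamma M^2/\sigma^2$. For large $L$ we have $|\theta\zeta|\le1$, so
\[
\E e^{\theta\zeta}\ge1-\theta\gamma+\theta^2\E\zeta^2/3\ge1 .
\]
Stop the random walk with steps $\zeta$ when it first exceeds $4h$. The exponential of $\theta$ times the stopped walk is a bounded submartingale, and it tends to $0$ if the walk never stops. The walk therefore exceeds $4h$ with probability at least $e^{-\theta(4h+c)}\ge1-c/L$. Since $W^*(t)$ is distributed as the maximum of this walk over $t$ steps,
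\begin{equation}\label{eq:busy}
\P(W^*(t)\le4h)\le c/L\qquad\text{for all large }t .
\end{equation}

\paragraph{Windows.}
Fix such a $t$. Let $m=\lfloor e^L/L^3\rfloor$ and $t_i=t+iD$. For $1\le i\le m$, window $i$ consists of the slots in $[t_{i-1},t_i)$. Let $Y_i$ and $I_i$ be the total input and total waste of queue 1 in this window, and put
\[
q_i=\sum_{\tau=t_{i-1}}^{t_i-1}U_1(\tau)-Q_1(t_{i-1}).
\]
Then $Q_1(t_i)=Y_i-q_i+I_i$, so
\begin{equation}\label{eq:news}
Q_1(t_i)\ge Y_i-q_i,\qquad I_i\ge q_i-Y_i .
\end{equation}
Because of the delay, $q_i$ is a function of the channels, the scheduler's randomness and the inputs before window $i$.

Split the partial sums of $\zeta+\gamma$ over $[t,t_m)$ into two centered parts. The first consists of the terms $(X_1(\tau)-\lambda)/M$ from window $i$, and the second consists of all other terms. Define the events
\begin{align*}
A_i&=\{Y_i\le D\lambda-s\text{ and the first part never falls below }-h\},\\
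F_i&=\{W^*(t)>4h\text{ and the second part never falls below }-h\}.
\end{align*}
The pair $(Y_i,\one_{A_i})$ depends only on the inputs in window $i$, and is independent of $(q_i,\one_{F_i})$. We have $D/h^2=L^2e^{-L}$ and $mD/h^2\le1/L$. Kolmogorov's inequality, Lemma \ref{lem:tail} and \eqref{eq:busy} give, for large $L$,
\begin{equation}\label{eq:prob}
\P(A_i)\ge(L^5-cL^2)e^{-L}\ge ML/m,\qquad\P(F_i^c)\le c/L .
\end{equation}
Also $\gamma mD\le2h$. Hence, on $A_i\cap F_i$, the process $W^*$ is positive throughout $[t,t_m]$.

\paragraph{Backlog against waste.}
Let $d_i=\min\{s,[q_i-D\lambda+s]^+\}$. Define the bounded processes $\tilde Q=\min\{Q_1,4aD\}$ and $\tilde R=\min\{R,ms\}$. If $d_i<s$, then $q_i\le D\lambda-s+d_i$, and \eqref{eq:news} gives $\tilde Q(t_i)\ge Y_i-D\lambda+s-d_i$. Since $Y_i$ is independent of $d_i$ and $\tilde Q\ge0$,
\begin{equation}\label{eq:hold}
\E\tilde Q(t_i)\ge s-\E d_i .
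\end{equation}
On $A_i$, \eqref{eq:news} gives $I_i\ge d_i$. If any event $A_i\cap F_i$ occurs, \eqref{eq:R} applies to every slot of $[t,t_m)$. Since $\sum_id_i\le ms$, it follows that
\[
M\tilde R(t_m)\ge\sum_{i=1}^md_i\one_{A_i}\one_{F_i}.
\]
By independence and \eqref{eq:prob},
\begin{equation}\label{eq:waste}
\frac1L\E\tilde R(t_m)\ge\frac1m\sum_{i=1}^m\E[d_i\one_{F_i}]\ge\frac1m\sum_{i=1}^m\E d_i-\frac{cs}L .
\end{equation}
Adding \eqref{eq:waste} to the average of \eqref{eq:hold} cancels the scheduler's choices:
\[
\frac1m\sum_{i=1}^m\E\tilde Q(t+iD)+\frac1L\E\tilde R(t+mD)\ge s-\frac{cs}L .
\]
Average over $t$ and apply the reverse Fatou lemma to the bounded time averages of $\tilde Q+\tilde R/L$. Since $s/L\le\psi(L)/L\le c\sqrt D$, we obtain
\begin{equation}\label{eq:key}
\Gamma:=\E\big[\,\overline{Q_1+R/L}\,\big]\ge\psi(L)-c\sqrt D .
\end{equation}

\paragraph{The three bounds.}
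Let $g$ be the left side of \eqref{eq:low1}. From $R\le Q_1+Q_2-W^*$ and \eqref{eq:ideal}, we get $\Gamma\le(1+2/L)(g+M)$. Together with \eqref{eq:key} and $\psi(L)/L\le c\sqrt D$, this proves \eqref{eq:low1}. Next,
\[
Q_1+Q_2-W^*=(1-1/M)Q_1+R\ge(1-1/M)(Q_1+R/L),
\]
so \eqref{eq:ideal} and \eqref{eq:key} prove \eqref{eq:low2}.

Finally, let $c$ be the constant in \eqref{eq:low1}, and choose $L_1$ with $\sigma\sqrt{2L_1}=c+2$. Put $D'=\min\{D,\lfloor e^{-L_1}/\eps^2\rfloor\}$. A $D$-delayed scheduler is also $D'$-delayed, and $\log(1/(\eps^2D'))\ge L_1$. Applying \eqref{eq:low1} and \eqref{eq:gauss} with delay $D'$ gives $g\ge\sqrt{D'}$ once $D'$ exceeds a constant. This proves the remaining assertion for a small enough $c'$. \qed

\section{Proof of Theorem \ref{thm:large}}\label{app:large}

We use Theorem 1 of Kulkarni, Reis and Rothvoss \cite{KRR}. It provides a randomized online algorithm that, for any vectors $f_1,\dots,f_N$ of norm at most $1$ fixed in advance, chooses signs $s_t\in\{-1,1\}$ such that
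\[
\E\exp\Big(\Big\langle y,\sum_{\tau\le t}s_\tau f_\tau\Big\rangle^2\Big/100\Big)\le2
\qquad\text{for all }t\le N\text{ and }\|y\|=1 .
\]
Aden-Ali \cite{AA} gives a linear-time algorithm with a guarantee of the same form; using it changes only absolute constants.

As in Appendix \ref{app:main}, it suffices to fix the last reset time and parameters satisfying \eqref{eq:par}. Condition on the inputs, the channels and the randomness of $\pi$. The vectors $w(t)$ are then fixed and have norm at most $b$. Divide time into blocks of $N=\lceil(80b/\eta)^2\rceil$ slots, and use fresh randomness in each block.

Write $\delta=2^{-k}$ and set $z_0(t)=1$. For $i=1,\dots,k$, let an independent copy of the balancing algorithm assign signs $s_i(t)$ to the vectors $z_{i-1}(t)w(t)/b$, and put $z_i=z_{i-1}(1+s_i)/2$. The input of each copy is independent of its own randomness. We use $z=z_k$. Then
\[
z-\delta=\sum_{i=1}^k2^{i-k-1}s_iz_{i-1},
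\]
and the coefficients sum to less than $1$. By convexity, each prefix sum $\rho$ of $(\delta-z)w_j$ within a block satisfies $\E\exp(\rho^2/(100b^2))\le2$.

Let $m_l$ be the largest absolute prefix sum in block $l$, and let $\mu=10b\sqrt{\log(2N)}$. A union bound gives $\P(m_l>\mu+10bx)\le e^{-x^2}$ for $x\ge0$. The blocks are independent under our conditioning. On an enlarged probability space we therefore have $m_l\le\mu+10b\omega_l$, where the $\omega_l$ are i.i.d.\ with $\P(\omega_l>x)=e^{-x^2}$. In particular $\E\omega_l<1$.

The choice of $N$ ensures $\eta N/2\ge2\mu+20b$. An interval that ends in block $l$ and meets $i$ blocks has length at least $(i-2)N$. The sum of $(\delta-z)w_j-\eta/2$ over it is therefore at most
\[
4\mu+40b+20b\sum_{l'=l-i+1}^{l}(\omega_{l'}-1).
\]
Let $E'_j$ be the queue with increments $(\delta-z)w_j-\eta/2$, started from zero. Taking the supremum over $i$, Kingman's bound and the ergodic theorem give $\overline{E'_j}\le4\mu+O(b)$ almost surely. Since $\eta\ge2^{-9}\eps^2$ and $b\ge2$, this is at most $c_0b\sqrt{\log(b/\eps)}$.

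In \eqref{eq:split}, move $-\eta\one/2$ from the third term to the fourth. The induction of Appendix \ref{app:path} gives $Q\le(1-\delta)Q^e+\delta V+G'+E'$, where $G'$ follows \eqref{eq:G} with $\eta/2$ in place of $\eta$. By \eqref{eq:par}, Lemma \ref{lem:G} applies to $G'$ and Lemma \ref{lem:V} applies to $V$. Adding the three bounds proves the theorem. \qed

\end{document}
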